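# Size Bounds for Symmetric Semidefinite Criteria in Subspace Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu et al. showed that, for independent subspaces, minimizing any criterion with their Enforced Block Diagonal conditions subject to $X=XZ$ gives a block diagonal matrix. We study how far independence can be relaxed. We consider noise-free data and criteria written as semidefinite programs that are symmetric under relabeling the $n$ points. This class contains SSC, LRR and Least Squares Regression (LSR). For fixed $d\ge 7$, a criterion in this class that returns nontrivial block diagonal solutions for all data in general position on $d$-dimensional subspaces needs size $n^{\Omega(d)}$. This is tight up to the constant in the exponent, and the hard inputs form an open set of data with $d+1$ points per subspace. Conversely, suppose that the subspaces miss independence by at most $\delta$ dimensions. We construct a criterion of size $n^{O(\delta+1)}$, depending only on $n$, $\delta$ and the rank of $X$, that returns the LSR solution of each true cluster. It needs general position but no angle condition. For data in general position, symmetric criteria of polynomial size therefore exist exactly when $\delta$ is bounded.

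## 1 Introduction

Subspace segmentation asks us to partition points lying on a union of linear subspaces into one cluster per subspace. Many methods do this by solving

$$\min f(Z)\quad\text{s.t.}\quad X=XZ \tag{1}$$

and reading the clusters from the nonzero pattern of $Z$. We ask how complex a convex $f$ must be if this pattern is to be correct for dependent subspaces. Our data model is the following.

**Definition 1.** A *data set* is a matrix $X=[X_1,\dots,X_k]\in\mathbb R^{D\times n}$. Cluster $a$ has index set $C_a$, and its $n_a$ points span a subspace $\mathcal S_a$ of dimension $d_a$, where $1\le d_a<n_a$. The *defect* is
$$\delta(X)=\sum_a d_a-\operatorname{rank}X .$$
The data are in *general position* if no $\mathcal S_a$ contains another, and if every set of other data points whose span contains a point of cluster $a$ has all of $\mathcal S_a$ in its span.

Defect zero means independence. General position holds almost surely when the points are drawn independently from densities on non-nested subspaces. It implies that any $d_a$ points of cluster $a$ form a basis of $\mathcal S_a$. Throughout, "block diagonal" refers to the true clusters.

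### 1.1 Prior Works

Lu et al. [1] asked which objectives and which data make the solution of (1) block diagonal. For independent subspaces they gave the Enforced Block Diagonal (EBD) conditions. In the form stated in [2], the first two require that $f$ be invariant under relabeling the points, and that deleting nonzero off-diagonal blocks strictly decrease $f$. Their theory was designed to unify Sparse Subspace Clustering (SSC) [3], Low-Rank Representation (LRR) [4] and related models. It led to LSR, which minimizes $\|Z\|_F$.

For dependent subspaces, the guarantees for SSC and the elastic net compare the separation of the subspaces with the spread of the points [3,5,6]. Even then, the blocks of SSC can be disconnected [7]. Geometric conditions can be avoided by $\ell^0$ minimization [8], which is combinatorial, or by polynomial fitting [9], which needs many points. Moment relaxations have also been used for subspace clustering and recovery [10,11]. In those programs the data enter through constraints other than $X=XZ$.

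Size bounds for symmetric formulations go back to Yannakakis [12] and were extended to semidefinite programs in [13,14]. Bounds without symmetry are known for many combinatorial problems [15,16]. These results fix a polytope, or the objective values on a set of solutions. In (1) the designer is free to choose both $f$ and the diagonal blocks that it produces. We know of no earlier size bound in this setting.

### 1.2 Paper Contributions

All results concern noise-free data and symmetric semidefinite criteria.

First, we exhibit an open set of data on $d$-dimensional subspaces, with few points per subspace, on which every criterion with nontrivial block diagonal solutions has size $(n/d)^{\Omega(d)}$ (Theorem 1). The proof takes a signed average of relabeled optimal solutions, an idea from the theory of symmetric formulations [12,13,14]. The weights come from a vector version of Grigoriev's knapsack lower bound [17]. The main technical step is to show that this version survives every small perturbation of its coefficients (Lemma 1).

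Second, we extend the block diagonal guarantee of [1] to every defect, for data in general position. The criterion satisfies the first two EBD conditions and has polynomial size when the defect is bounded (Theorem 2). Corollary 1 combines the two directions.

## 2 Theoretical Analysis

### 2.1 Symmetric Criteria

**Definition 2.** A *criterion of size $r$* on $n$ points consists of an affine space $\mathcal L$ of symmetric $r\times r$ matrices, an affine function $F$ on $\mathcal L$, and an affine map $Z:\mathcal L\to\mathbb R^{n\times n}$. On data $X$ it solves

$$\min F(Y)\quad\text{s.t.}\quad Y\in\mathcal L,\quad Y\succeq0,\quad X=XZ(Y). \tag{2}$$

It is *symmetric* if there is a real $r$-dimensional representation $\rho$ of the group of $n\times n$ permutation matrices such that each map $Y\mapsto\rho(P)Y\rho(P)^T$ preserves $\mathcal L$ and $F$ and takes $Z(Y)$ to $PZ(Y)P^T$.

It is *exact on $X$* if (2) has an optimal solution and, for every optimal $Y$, the matrix $Z(Y)$ is block diagonal with no block equal to an identity matrix.

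Problem (2) is problem (1) for the convex function $f(Z)=\inf\{F(Y):Y\in\mathcal L,\ Y\succeq0,\ Z(Y)=Z\}$. Symmetry is the equivariance of [13]. It imposes the first EBD condition on the auxiliary variables as well as on $Z$. Exactness is a weak demand, since it does not require connected blocks.

The usual convex models, in their equality-constrained form, are symmetric criteria of size $O(n^2)$:

- For $\|Z\|_1$, place the positive and negative parts of the entries on the diagonal of $Y$.
- For $\|Z\|_*$, minimize $\frac12(\operatorname{tr}U+\operatorname{tr}V)$ subject to $\begin{bmatrix}U&Z\\Z^T&V\end{bmatrix}\succeq0$.
- For $\|Z\|_F^2$, use a Schur complement. The same works for $\|Z^TZ\|_1$ with $Z\ge0$, which equals $\|Z\mathbf 1\|^2$.

Positive combinations of these, and the constraint $\operatorname{diag}(Z)=0$, are also covered.

### 2.2 The Lower Bound

**Theorem 1.** *Let $t,\nu,d,D,k$ be positive integers with $d+\nu\ge8t\nu$ and $k>D>d$. Let $\mathcal M$ be the set of data sets in $\mathbb R^D$ with $k$ clusters, each consisting of $d+\nu$ points that span $d$ dimensions. There is a nonempty relatively open set $\mathcal O\subset\mathcal M$ with the following property. Let $X$ be a member of $\mathcal O$, possibly embedded in a larger space and extended by further clusters, with $n$ points in total. Then every symmetric criterion that is exact on $X$ has size at least*
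$$\left(\left\lfloor \frac{n}{4t}\right\rfloor-1\right)^{t+1}.$$

The set $\mathcal O$ does not depend on the criterion. Hence the bound also holds when the parameters of a symmetric criterion are tuned to $X$.

We first state the perturbation lemma. Let $m=4t$ and $\mathcal A=\{0,\pm e_1,\dots,\pm e_c\}\subset\mathbb R^c$. Let $\mathcal P_s$ be the span of the real functions on $\mathcal A^m$ that depend on at most $s$ of the $m$ coordinates. Put
$$\ell^0(\alpha)=\sum_{j=1}^m\alpha_j,\qquad \mathcal N=\{\alpha\in\mathcal A^m:\ell^0(\alpha)=0\}.$$
For a signed measure $\mu$ on $\mathcal A^m$, write $\mu[p]=\sum_\alpha\mu(\alpha)p(\alpha)$.

**Lemma 1.** *Let $\mu_0$ be a probability measure with support exactly $\mathcal N$. For all $\ell=(\ell_1,\dots,\ell_c)\in\mathcal P_1^c$ near $\ell^0$ there is a signed measure $\mu_\ell$, continuous in $\ell$ and equal to $\mu_0$ at $\ell^0$, such that*
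$$\mu_\ell[1]=1,\qquad \mu_\ell[\ell_iq]=0\ \ (q\in\mathcal P_{2t-1}),\qquad \mu_\ell[p^2]\ge0\ \ (p\in\mathcal P_t). \tag{3}$$

The equation $\ell(\alpha)=0$ need not have any solution. The lemma is proved in the Appendix.

*Proof of Theorem 1.* **Step 1: a degenerate data matrix.** Choose $z_1,\dots,z_k$ that affinely span $\mathbb R^D$. Let $X^0$ have $d+\nu$ copies of $z_a$ as its $a$-th cluster.

Assign $\nu$ of the labels $b\in\{1,\dots,k\nu\}$ to each cluster. For each label $b$, name $2m$ points of its cluster $(j,b,\pm)$, $1\le j\le m$, using no point twice. This is possible because $2m\nu\le d+\nu$. Let column $b$ of the matrix $K^0$ have entries $\pm1$ at the points $(j,b,\pm)$ and zeros elsewhere. Then $K^0$ is block diagonal, has full column rank, and satisfies $X^0K^0=0$.

Let $J_j$ be the set of the $2k\nu$ points $(j,b,\pm)$. The columns of $X^0$ and the rows of $K^0$ indexed by $J_j$ form matrices $\hat X$ and $\hat K$ that do not depend on $j$.

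**Step 2: a family of relabelings.** As $\Pi$ ranges over the permutation matrices, the matrices $\hat X\Pi\hat K$ span $\mathbb R^{D\times k\nu}$. Indeed, suppose that
$$\sum_b\langle\lambda_b,\hat x_{\pi(b,+)}-\hat x_{\pi(b,-)}\rangle=0$$
for every permutation $\pi$. Exchanging $\pi(b,+)$ with $\pi(b,-)$ and subtracting shows that $\lambda_b$ is orthogonal to all differences $z_a-z_{a'}$. So $\lambda_b=0$.

Let $c=Dk\nu$, and choose a basis $B_i=\hat X\Pi(e_i)\hat K$, $1\le i\le c$, of this form. Exchanging the images of $(b,+)$ and $(b,-)$ for all $b$ gives $\Pi(-e_i)$ with $\hat X\Pi(-e_i)\hat K=-B_i$. Put $\Pi(0)=I$. We may take all these permutations to be even, because transposing two equal columns of $\hat X$ does not change $\hat X$.

For $\alpha\in\mathcal A^m$, let $P(\alpha)$ act on each $J_j$ by $\Pi(\alpha_j)$ and fix all other points. Its entries lie in $\mathcal P_1$. Given a pair $(X,K)$, let $\ell(\alpha)$ be the coordinate vector of $XP(\alpha)K$ in the basis $(B_i)$. Then $\ell\in\mathcal P_1^c$ depends continuously on $(X,K)$ and equals $\ell^0$ at $(X^0,K^0)$.

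**Step 3: the open set.** For each $\gamma\in\mathcal N$, apply Lemma 1 to the mean of the point mass at $\gamma$ and the uniform measure on $\mathcal N$. This gives finitely many signed measures $\mu^\gamma$, all defined for $(X,K)$ near $(X^0,K^0)$. On block diagonal matrices $A$ with blocks of size $\nu\times(d+\nu)$, consider the linear map
$$\Theta(A)=\Big(\text{off-diagonal blocks of }\mu^\gamma[PKAP^T]\Big)_{\gamma\in\mathcal N}.$$

We claim that $\Theta$ is injective at $(X^0,K^0)$. At that point every point mass on $\mathcal N$ is a linear combination of the $\mu^\gamma$. So $\Theta(A)=0$ implies that $P(\gamma)K^0AP(\gamma)^T$ is block diagonal for every $\gamma\in\mathcal N$.

Suppose that $A_{bp}\ne0$, where the label $b$ and the point $p$ belong to cluster $a$. Some $B_i$ has a nonzero column $b$, so $\Pi(e_i)$ moves one of $(b,\pm)$ out of cluster $a$. Let $\gamma$ have entries $e_i$ and $-e_i$ at two coordinates $j$ with $p\notin J_j$, and zeros elsewhere. Then $P(\gamma)$ fixes $p$. Column $p$ of $K^0A$ is nonzero at every $(j,b,\pm)$, and $P(\gamma)$ moves one of these entries outside $C_a$. This contradiction proves the claim.

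Choose $\varepsilon>0$ so that, whenever $\|X-X^0\|<\varepsilon$ and $\|K-K^0\|<\varepsilon$, all $\mu^\gamma$ exist, $\Theta$ is injective, and $K$ has full column rank. Let $\mathcal O$ consist of those $X\in\mathcal M$ with $\|X-X^0\|<\varepsilon$ that satisfy $XK=0$ for some block diagonal $K$ with $\|K-K^0\|<\varepsilon$.

This set is open in $\mathcal M$ because kernels vary continuously at constant rank. It is nonempty because matrices of rank $d$ are dense in the linear space $\{X_a:X_aK^0_a=0\}$, which contains $X^0_a$.

**Step 4: small representations depend on few coordinates.** Put $N=\lfloor n/m\rfloor\ge2k\nu\ge5$, and suppose that a symmetric criterion has size $r<(N-1)^{t+1}$. Enlarge the $J_j$ to disjoint sets of size $N$, and restrict $\rho$ to the product of their symmetric groups.

Over $\mathbb C$, each irreducible constituent is a tensor product of $m$ irreducible representations of $S_N$. For $N\ge5$, such a representation is trivial, is the sign, or has dimension at least $N-1$ [18]. So in each constituent all but at most $t$ factors are trivial on even permutations. Hence every entry of $\rho(P(\alpha))$ lies in $\mathcal P_t$.

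**Step 5: an optimal solution with a false connection.** Suppose that this criterion is exact on $X\in\mathcal O$, and let $Y$ be optimal. The columns of $K_a$ form a basis of $\ker X_a$. So $I-Z(Y)=KA$ for a block diagonal $A$, and $A\ne0$ by exactness. Define
$$Y^\gamma=\mu^\gamma\big[\rho(P)Y\rho(P)^T\big].$$
Since $\mu^\gamma[1]=1$, symmetry gives $Y^\gamma\in\mathcal L$, $F(Y^\gamma)=F(Y)$ and $I-Z(Y^\gamma)=\mu^\gamma[PKAP^T]$. By Step 4 and (3),
$$u^TY^\gamma u=\mu^\gamma\big[\|Y^{1/2}\rho(P)^Tu\|^2\big]\ge0\qquad\text{for all }u .$$
The entries of $XPK$ are linear combinations of the $\ell_i$, and those of $AP^T$ lie in $\mathcal P_1$. So (3) also gives $X(I-Z(Y^\gamma))=0$.

Thus every $Y^\gamma$ is optimal. Since $\Theta(A)\ne0$, some $Z(Y^\gamma)$ is not block diagonal, which contradicts exactness.

If further clusters are present, every $P(\alpha)$ fixes their points. Their blocks of $Z(Y)$ are then unchanged by the averaging, and the same argument applies. ∎

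## 3 Subspace Segmentation via Lifted LSR

We now give two criteria that complement Theorem 1. Both add auxiliary variables to LSR.

### 3.1 Bounded Dimension

The first is exhaustive search written as a convex program. It uses matrices of bounded factor width [19], and its analysis follows that of $\ell^0$ minimization [8].

**Proposition 1.** *For $n>d\ge1$ there is a symmetric criterion of size $(d+2)\binom n{d+1}+n^2+1$ that is exact on all data in general position whose subspaces all have dimension $d$.*

*Proof.* Let $M=\binom n{d+1}$. For each set $T$ of $d+1$ indices, take a variable $Q_T\succeq0$ supported on $T\times T$ with $\operatorname{tr}Q_T\le1$. Minimize $\|Z\|_F^2$, where $Z=I-\frac1{2M}\sum_TQ_T$.

By positivity, $X=XZ$ holds if and only if every $XQ_T=0$. By general position, $T$ supports a nonzero vector of $\ker X$ exactly when it lies in one cluster. In that case the unit kernel vector $u_T$ is unique up to sign. So $Q_T=\beta_Tu_Tu_T^T$ with $0\le\beta_T\le1$ for these sets, and $Q_T=0$ for all others. Since $Z\succeq I/2$, the derivative $-u_T^TZu_T/M$ of the objective in $\beta_T$ is negative. Hence every $\beta_T=1$ at the optimum, and the criterion is exact. ∎

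### 3.2 Bounded Defect

The second criterion allows subspaces of arbitrary and unequal dimensions.

**Theorem 2.** *For all $n\ge2$, $R\ge1$ and $\delta\ge0$ there is a symmetric criterion of size $n^{O(\delta+1)}$ whose function $f$ satisfies the first two EBD conditions and which has the following property. For every data set in general position with $n$ points, rank $R$ and defect at most $\delta$, its unique optimal representation is*
$$Z^*=\operatorname{diag}(X_1^+X_1,\dots,X_k^+X_k).$$
*Each block of $Z^*$ has a connected affinity graph, and the criterion is exact.*

Here $X_a^+$ is the pseudoinverse. Thus block $a$ is the LSR solution of $\min\|Z_a\|_F$ subject to $X_a=X_aZ_a$.

The criterion is a moment relaxation in the sense of Lasserre [20]. Its indeterminates are the entries of a symmetric $n\times n$ matrix $Q$, together with $w_{ji}$ and $y_{js}$ for $1\le i,j\le n$ and $0\le s\le n$. Put $W_j=\operatorname{diag}(w_{j1},\dots,w_{jn})$ and $G_s=\operatorname{diag}(y_{1s},\dots,y_{ns})$. The intended solution has $Q=I-Z^*$, with $W_j$ marking the cluster of point $j$ and $y_{js}$ marking the dimension of that cluster. It satisfies

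$$Q^2=Q,\qquad W_j^2=W_j,\qquad w_{jj}=1,\qquad W_jQ=QW_j, \tag{4}$$
$$G_s^2=G_s,\qquad \sum_sG_s=I,\qquad G_sQ=QG_s,\qquad y_{js}\big(\operatorname{tr}(W_j(I-Q))-s\big)=0, \tag{5}$$
$$\prod_{i=0}^{\delta}\big(\operatorname{tr}(I-Q)-R-i\big)=0. \tag{6}$$

Let $h=30(\delta+1)$. Consider the linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $4h$ such that

- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le2h$;
- $\tilde{\mathbb E}p^2=0$ for each scalar equation $p=0$ in (4)–(6).

With $\phi(s)=(4n)^{n-s}$, the criterion is

$$\min_{\tilde{\mathbb E}}\ \|Z\|_F^2-\sum_{j,s}\phi(s)\,\tilde{\mathbb E}[y_{js}Q_{jj}]\quad\text{s.t.}\quad Z=I-\tilde{\mathbb E}Q,\quad X=XZ. \tag{7}$$

For $\deg p\le h$, write $p\equiv0$ if $\tilde{\mathbb E}p^2=0$, and extend this notation entrywise to matrices. By Cauchy–Schwarz, $p\equiv0$ implies $\tilde{\mathbb E}[pq]=0$ whenever $\deg q\le2h$. Consequently, congruences may be added, and they may be multiplied by polynomials as long as the degree stays at most $h$. Also, $\sum_ip_i^2\equiv0$ implies that every $p_i\equiv0$. For any feasible $\tilde{\mathbb E}$ we have $\tilde{\mathbb E}\|XQ\|_F^2=\operatorname{tr}(X\,\tilde{\mathbb E}Q\,X^T)=0$, so

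$$XQ\equiv0. \tag{8}$$

**Lemma 2.** *Let $X$ be as in Theorem 2, let $\tilde{\mathbb E}$ be feasible for (7), and let $j\in C_a$. If $s\le d_a$ and $y_{js}Q_{lj}\not\equiv0$, then $s=d_a$ and $l\in C_a$.*

This lemma is also proved in the Appendix.

*Proof of Theorem 2.* **Form of the criterion.** Take $Y$ to consist of the moment matrix of $\tilde{\mathbb E}$ and a Schur complement block for $\|Z\|_F^2$. Its size is $n^{O(\delta+1)}$. Relabeling the points permutes its rows and columns, so the criterion is symmetric.

We have $f(Z)=\|Z\|_F^2-\psi(Z)$, where $\psi$ is concave and bounded on its domain. The function $\psi$ and its domain are invariant under $Z\mapsto\Sigma Z\Sigma$ for diagonal sign matrices $\Sigma$. Deleting the off-diagonal blocks of a two-block partition replaces $Z$ by some $(Z+\Sigma Z\Sigma)/2$. This does not decrease $\psi$, and it strictly decreases $\|Z\|_F^2$ if it changes $Z$. So the first two EBD conditions hold.

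**Optimality.** Let $\tilde{\mathbb E}$ be feasible. Let $G$ be diagonal with $G_{jj}=y_{j,d_a}$ for $j\in C_a$. By Lemma 2, the entries of $GQ$ and $QG$ between different clusters are $\equiv0$. Within a cluster they are congruent by (5). Hence $Q'=GQG\equiv GQ\equiv QG$. Up to congruence, $Q'$ is block diagonal, both $Q'$ and $Q''=Q-Q'$ are symmetric idempotents, and $X_aQ'_a\equiv0$ by (8).

Put $\nu_a=n_a-d_a$ and $\Delta_a=\nu_a-\operatorname{tr}\tilde{\mathbb E}Q'_a$. Fix $j\in C_a$, and let $e$ be $G_{jj}$ or $1-G_{jj}$. The matrices $eQ'_a$ and $e(I-Q'_a)$ are congruent to their squares, so
$$0\preceq\tilde{\mathbb E}[eQ'_a]\preceq\tilde{\mathbb E}[e]\,I .$$
The range of $\tilde{\mathbb E}[eQ'_a]$ lies in $\ker X_a$, which has dimension $\nu_a$. For $e=1-G_{jj}$, row $j$ also vanishes, so by general position the rank is at most $\nu_a-1$. Adding the two traces gives $\Delta_a\ge\tilde{\mathbb E}[1-G_{jj}]\ge0$.

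Moreover, $Q''_{jj}\equiv(1-G_{jj})Q_{jj}$, and $(1-G_{jj})(1-Q_{jj})$ is congruent to a sum of squares. Therefore

$$0\le\tilde{\mathbb E}Q''_{jj}\le\Delta_a\qquad(j\in C_a). \tag{9}$$

Each number $\tilde{\mathbb E}[y_{js}Q_{jj}]=\sum_l\tilde{\mathbb E}[(y_{js}Q_{lj})^2]$ is nonnegative, and it vanishes for $s<d_a$ by Lemma 2. By (9), the sum in (7) is thus at most
$$\sum_a\big(\phi(d_a)(\nu_a-\Delta_a)+n\,\phi(d_a+1)\Delta_a\big).$$
Since $Z^*$ is an orthogonal projection with $Z^*\tilde{\mathbb E}Q'=0$, we also have
$$\|Z\|_F^2-\|Z^*\|_F^2\ge2\langle Z^*,Z-Z^*\rangle=-2\langle Z^*,\tilde{\mathbb E}Q''\rangle\ge-2n\sum_a\Delta_a .$$

Evaluation at the intended solution is feasible and has value $\|Z^*\|_F^2-\sum_a\phi(d_a)\nu_a$. The value of $\tilde{\mathbb E}$ exceeds this by at least
$$\sum_a\big(\phi(d_a)-n\phi(d_a+1)-2n\big)\Delta_a\ge n\sum_a\Delta_a .$$
So the intended solution is optimal, and every optimum has all $\Delta_a=0$. Then $\tilde{\mathbb E}Q''=0$ by (9), and $\tilde{\mathbb E}Q'_a$ is the projection onto $\ker X_a$. Hence $Z=Z^*$.

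**Connectivity.** No block of $Z^*$ is an identity matrix, because $\nu_a\ge1$. If a block split into two parts, $\ker X_a$ would split accordingly. Choose $d_a+1$ points of $C_a$ that meet both parts. Their kernel vector has no zero entry on these points, so its restriction to one part would give a dependence among at most $d_a$ points. This contradicts general position. ∎

### 3.3 How Far Can Independence Be Relaxed?

Let $\sigma(n,\delta)$ be the least $r$ with the following property: for each $R$, some symmetric criterion of size at most $r$ is exact on all data in general position with $n$ points, rank $R$ and defect at most $\delta$.

**Corollary 1.**

1. *Fix $d\ge7$ and let $n\to\infty$ through multiples of $d+1$. The least size of a symmetric criterion that is exact on all data in general position on $d$-dimensional subspaces is $\Omega(n^{(d+2)/8})$ and $O(n^{d+1})$. The lower bound holds even if any two of the subspaces meet only at the origin.*
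2. *For $64\le\delta\le n/2$,*
$$n^{\sqrt\delta/16}\le\sigma(n,\delta)\le n^{O(\delta)} .$$
*For a sequence $\delta(n)\le n/2$, the size $\sigma(n,\delta(n))$ is polynomially bounded if and only if $\delta(n)$ is bounded.*

*Proof.* Draw the subspaces independently and uniformly, and draw standard Gaussian points in them. The resulting data lie in $\mathcal O$ with positive probability and are in general position almost surely. If $D=2d$, any two of the subspaces almost surely meet only at the origin.

For part 1, apply Theorem 1 with $\nu=1$, $D=2d$, $k=n/(d+1)$ and $t=\lfloor(d+1)/8\rfloor$. Then $t+1\ge(d+2)/8$. The upper bound is Proposition 1.

For part 2, take $t=\lfloor\sqrt\delta/8\rfloor$, $\nu=1$, $d=8t-1$, $D=8t$ and $k=8t+1$. The defect is less than $kd<\delta$, and the number of points is at most $\delta+\sqrt\delta\le n-2$. Add the remaining points as nonzero vectors on a line independent of $\mathbb R^D$. This preserves both the defect and general position. Finally,
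$$\lfloor n/4t\rfloor-1\ge2\sqrt{2n}-2\ge\sqrt n\qquad\text{and}\qquad t+1>\sqrt\delta/8 ,$$
so Theorem 1 gives the lower bound. Theorem 2 gives the upper bound, and it also gives polynomial size for $\delta<64$. ∎

## 4 Conclusions

For noise-free data in general position, the independence assumption of [1] can be relaxed by any bounded number of dimensions using a symmetric semidefinite criterion of polynomial size. Within this class it cannot be relaxed further without additional assumptions on the data. For unrestricted arrangements of $d$-dimensional subspaces, exhaustive search is optimal in this class up to the constant in the exponent.

The results have three limitations.

1. The lower bound concerns exact block diagonality and symmetric programs. It does not cover approximate recovery, or penalties such as the trace Lasso that involve the labeled points themselves.
2. The hard data consist of tight clusters with few surplus points. This is consistent with the guarantees for well-spread data in [3,5,6].
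3. Theorem 2 bounds the size of a program. It makes no claim about numerical conditioning or running time.

It remains open whether symmetry can be removed from Theorem 1, and where the exponent of $\sigma(n,\delta)$ lies between $\sqrt\delta$ and $\delta$.

## Appendix

### Proof of Lemma 1

Write $\mathcal I_s(\ell)=\sum_i\ell_i\mathcal P_{s-1}\subset\mathcal P_s$, with $\mathcal P_{-1}=0$. We shall prove two facts.

**(a)** The dimension of $\mathcal I_{2t}(\ell)$ is constant near $\ell^0$.

**(b)** Every $p\in\mathcal P_t$ that vanishes on $\mathcal N$ lies in $\mathcal I_t(\ell^0)$.

They imply the lemma as follows. Let $\mu_\ell$ be the orthogonal projection of $\mu_0$ onto $\mathcal I_{2t}(\ell)^\perp$, normalized to total mass one. It equals $\mu_0$ at $\ell^0$, and it is continuous by (a).

Choose a complement $\mathcal C$ of $\mathcal I_t(\ell^0)$ in $\mathcal P_t$. By (b), the form $\mu_0[p^2]$ is positive definite on $\mathcal C$. So the same holds for $\mu_\ell[p^2]$ when $\ell$ is near $\ell^0$. Since surjectivity is an open condition, we also have $\mathcal P_t=\mathcal C+\mathcal I_t(\ell)$. Finally, $\mathcal I_t(\ell)\mathcal P_t\subset\mathcal I_{2t}(\ell)$, so adding an element of $\mathcal I_t(\ell)$ to $p$ does not change $\mu_\ell[p^2]$. This gives (3).

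**Notation.** The functions $1$, $o_i(x)=x_i$ and $u_i(x)=x_i^2$ form a basis of the functions on $\mathcal A$. A *monomial* on $\mathcal A^m$ chooses one of them at each coordinate, and its *degree* is the number of nonconstant factors. A superscript $(j)$ indicates the coordinate.

Declare the monomials orthonormal, and let $H_s$ be the span of those of degree $s$. Then $\mathcal P_s=H_0\oplus\dots\oplus H_s$. Let $\partial_{ji}$ replace the factor $o_i^{(j)}$ by $1$ and annihilate all monomials without that factor. Put $L_i=\sum_j\partial_{ji}^*$. The operators $L_i$ commute, and
$$\ell_i^0q-L_iq\in\mathcal P_s\qquad(q\in H_s). \tag{10}$$

**Proof of (a).** We show that all relations of low degree among the $\ell_i^0$ are trivial, that is, they are Koszul relations. The argument is a Laplacian computation of the kind used by Kostant [21].

Let $s\le2t-1$, and suppose that $q_1,\dots,q_c\in H_s$ satisfy $\sum_iL_iq_i=0$. We claim that $q_i=\sum_lL_l\kappa_{il}$ for some antisymmetric array $\kappa$ with entries in $H_{s-1}$.

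All tuples of that form satisfy the relation. So we may assume that $(q_i)$ is orthogonal to them, and must show that it is zero. Orthogonality means that $L_l^*q_i=L_i^*q_l$ for all $i,l$. On $H_s$ we have
$$L_l^*L_i-L_iL_l^*=(m-s)\mathbf 1_{i=l}-\sum_j\partial_{ji}^*\partial_{jl}.$$
Therefore
$$0=\Big\|\sum_iL_iq_i\Big\|^2=\sum_{i,l}\|L_l^*q_i\|^2+(m-s)\sum_i\|q_i\|^2-\sum_{j,i,l}\langle\partial_{jl}q_i,\partial_{ji}q_l\rangle .$$
By Cauchy–Schwarz, the last sum is at most $\sum_{j,i,l}\|\partial_{jl}q_i\|^2\le s\sum_i\|q_i\|^2$. Since $m>2s$, all $q_i$ vanish. This proves the claim.

Now define $\Phi_\ell(q)=\sum_i\ell_iq_i$ on $\mathcal P_{2t-1}^c$. Define $\Psi_\ell(\kappa)=(\sum_l\ell_l\kappa_{il})_i$ on antisymmetric arrays with entries in $\mathcal P_{2t-2}$. We always have $\Phi_\ell\Psi_\ell=0$, so
$$\operatorname{rank}\Phi_\ell+\operatorname{rank}\Psi_\ell\le c\dim\mathcal P_{2t-1}.$$
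By (10) and the claim, the top-degree part of any element of $\ker\Phi_{\ell^0}$ can be removed by subtracting an element of $\operatorname{im}\Psi_{\ell^0}$. Induction on the degree shows that equality holds at $\ell^0$. Neither rank can decrease under a small perturbation, so both are locally constant. This proves (a).

**Proof of (b).** Let $p\in\mathcal P_s$ vanish on $\mathcal N$, where $s\le t$, and let $\bar p$ be its component in $H_s$. If $s=0$, then $p=0$. Otherwise it suffices to show that $\bar p\in\sum_iL_iH_{s-1}$, because (10) then lets us lower the degree of $p$ modulo $\mathcal I_s(\ell^0)$. Equivalently, we must show that $\bar p$ is orthogonal to
$$\mathcal K=H_s\cap\bigcap_i\ker L_i^* .$$

Choose $s$ disjoint triples of coordinates. For $1\le b\le s$, let $\beta_b\in\mathcal N$ have entries $e_i$ and $-e_i$ at two coordinates $j,j'$ of the $b$-th triple, and zeros elsewhere. Here $i,j,j'$ may depend on $b$. Then
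$$\sum_{B\subset\{1,\dots,s\}}(-1)^{s-|B|}\,p\Big(\sum_{b\in B}\beta_b\Big)=0 .$$
Only monomials with exactly one factor in each chosen pair contribute to this sum. So the equation says that $\bar p$ is orthogonal to the product over $b$ of the factors
$$o_i^{(j)}-o_i^{(j')}+u_i^{(j)}+u_i^{(j')} .$$
Within one triple, the span of these factors contains every $o_i^{(j)}-o_i^{(j')}$ and every $u_i^{(j)}+u_i^{(j')}$. Hence it also contains every $u_i^{(j)}$. Since $m\ge3s$, multilinearity shows that $\bar p$ is orthogonal to every product of $s$ factors on disjoint coordinates, each of the form $u_i^{(j)}$ or $o_i^{(j)}-o_i^{(j')}$. It remains to show that these products span $\mathcal K$.

The operators $L_i^*$ do not alter the $u$-factors of a monomial, so we may fix those factors. This leaves $m'$ coordinates carrying $s'$ factors of type $o$, with $m'\ge2s'$. After complexifying, we work in $U^{\otimes m'}$, where $U=\mathbb C1\oplus O$ and $O=\operatorname{span}(o_1,\dots,o_c)$. Here $L_i^*$ is the action of the matrix unit in $\mathfrak{gl}(U)$ that sends $o_i$ to $1$.

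We use two standard facts [22]. Schur–Weyl duality gives $U^{\otimes m'}=\bigoplus_\lambda S^\lambda\otimes V_\lambda(U)$, where $S^\lambda$ and $V_\lambda(U)$ are the irreducible modules of $S_{m'}$ and $GL(U)$. By highest weight theory, the vectors of $V_\lambda(U)$ annihilated by all $L_i^*$ form the irreducible $GL(O)$-module $V_{(\lambda_2,\lambda_3,\dots)}(O)$, and they have degree $m'-\lambda_1$.

Thus the common kernel in degree $s'$ is a direct sum of irreducible $S_{m'}\times GL(O)$-modules whose $GL(O)$-types are distinct partitions of $s'$. The products of $s'$ disjoint differences span a submodule of this kernel. Already for one fixed choice of pairs they span a copy of $O^{\otimes s'}$, which contains every one of these types. So the submodule is the whole kernel. This proves (b). ∎

### Proof of Lemma 2

Write $p\equiv_g0$ if $gp\equiv0$. The rules for $\equiv$ carry over to $\equiv_g$; for the rule on sums of squares, multiply once more by $g$. Below, $\deg g\le5\delta+5$, and every polynomial to which $\equiv_g$ is applied has degree at most $12\delta+6$. So all degrees stay below $h$.

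**A rank principle.** Let $g\not\equiv0$ and $0\le\tau\le2\delta$. Let $E$ be a symmetric matrix with entries of degree at most 3 such that
$$E^2\equiv_gE,\qquad\prod_{i=0}^\tau(\operatorname{tr}E-i)\equiv_g0 .$$
We claim that if $M_1EM_2\equiv_gM$, where $M$ is constant and $M_1,M_2$ have entries of degree at most 1, then $\operatorname{rank}M\le\tau$. This is a variant of the determinantal proof of the rank principle; see [23].

The sum of the squares of the $(\tau+1)$-minors of $E$ is the $(\tau+1)$-st elementary symmetric function of the eigenvalues of $E^2$. By Newton's identities it is a polynomial in the traces $\operatorname{tr}E^{2i}$, each of which is $\equiv_g\operatorname{tr}E$. The sum is therefore $\equiv_g\binom{\operatorname{tr}E}{\tau+1}\equiv_g0$. So every such minor is $\equiv_g0$. By Cauchy–Binet, the same holds for the $(\tau+1)$-minors of $M$. These are constants, and so they vanish.

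**Setup.** Write $d=d_a$, $W=W_j$, $w_i=w_{ji}$, $v=Qe_j$ and $E=W(I-Q)W$. Call $g$ *admissible* if $g\not\equiv0$ and $g$ is the product of $y_{js}Q_{lj}$ with at most $5\delta+3$ factors of the form $w_i$ or $1-w_i$. For admissible $g$, equations (4), (5) and (8) give
$$E^2\equiv E,\quad \operatorname{tr}E\equiv_gs,\quad EX^T\equiv WX^T,\quad Xv\equiv0,\quad Wv\equiv v,\quad v_j\equiv\|v\|^2 .$$

Let $T_g=\{i:w_i\equiv_g1\}$ and $F_g=\{i:w_i\equiv_g0\}$. These sets are disjoint, and they can only grow when $g$ acquires more factors. Call $i$ *settled* if it belongs to one of them. If $i$ is not settled, then both $gw_i$ and $g(1-w_i)$ are $\not\equiv0$. The first puts $i$ in $T_g$, and the second puts it in $F_g$.

We have $v_l\not\equiv_g0$, since otherwise $g^2\equiv0$ and hence $g\equiv0$. As $v_j\equiv\|v\|^2$, also $v_j\not\equiv_g0$. On the other hand, $Xv\equiv0$, and $v_i\equiv_g0$ for $i\in F_g$. So neither coordinate $j$ nor coordinate $l$ is a linear combination of the rows of $X$ and the coordinates in $F_g$. In other words,

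$$\text{for each }i\in\{j,l\},\text{ some }u\in\ker X\text{ vanishes on }F_g\text{ and has }u_i\ne0. \tag{11}$$

Take $i=j$ in (11). By general position, $\mathcal S_a$ lies in the span of the other clusters together with the points of $C_a\setminus(F_g\cup\{j\})$. Hence $R\le\sum_{b\ne a}d_b+|C_a\setminus F_g|-1$, which gives

$$|C_a\setminus F_g|\ge d-\delta+1. \tag{12}$$

**Step 1: if $d>2\delta$, the whole cluster can be settled.** Start from $g=y_{js}Q_{lj}$, and repeatedly choose an unsettled $i\in C_a$. Multiply $g$ by $1-w_i$ on the first $2\delta+1$ occasions, and by $w_i$ on the next $\delta+1$. We show that all of $C_a$ is settled before these $3\delta+2$ multiplications are completed. The argument adapts Tutte's linking idea for matroids [24].

Suppose that they are completed. Then (12) gives $n_a\ge d+\delta+2$. Choose $A\subset T_g\cap C_a$ and $B\subset F_g\cap C_a$, each of size $\delta+1$. Choose $J\subset C_a\setminus(A\cup B)$ of size $d-\delta-1$. Both $A\cup J$ and $B\cup J$ index bases of $\mathcal S_a$.

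The first basis gives a matrix $\Lambda$ with $\Lambda X_A=I$ and $\Lambda X_J=0$, where a set subscript selects columns. The second gives an $n\times(\delta+1)$ matrix $N$ with $XN=0$, whose rows vanish outside $A\cup B\cup J$ and form the identity on $A$. Therefore $\Lambda XWN\equiv_gI_{\delta+1}$.

Put $\Gamma=I-Q-X^+X$. By (4), (6) and (8),
$$\Gamma^2\equiv\Gamma,\qquad\prod_{i=0}^\delta(\operatorname{tr}\Gamma-i)\equiv0,\qquad XW\Gamma N\equiv XWN .$$
The rank principle applied to $\Gamma$ now gives $\delta+1\le\delta$, a contradiction.

If $d>2\delta$, fix the $g$ obtained in this step. If $d\le2\delta$, fix $g=y_{js}Q_{lj}$. In both cases $\operatorname{rank}X_{T_g}\ge d-2\delta$, using (12) in the first case.

**Step 2: every admissible multiple $g'$ of $g$ has $\operatorname{rank}X_{T_{g'}}\le s$.** We first find a subspace $V\subset\mathbb R^n$ with $\dim V\ge d-2\delta$ such that $Eu'\equiv_gu'$ for all $u'\in V$. If $d\le2\delta$, take $V=0$.

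Otherwise, put $T=T_g\cap C_a$. Consider the vectors $u=X^T\lambda$ with $\lambda$ orthogonal to all $\mathcal S_b$, $b\ne a$. They are supported on $C_a$, and they form a space of dimension at least $d-\delta$. Let $u'$ agree with $u$ on $T$ and vanish elsewhere, and let $V$ be the space of all such $u'$. By (12), the span of $X_T$ has codimension at most $\delta$ in $\mathcal S_a$, so $\dim V\ge d-2\delta$. Since $C_a$ is settled, $Eu\equiv Wu\equiv_gu'$. Hence $Eu'\equiv_gE^2u\equiv_gu'$.

Let $\Pi_V$ be the orthogonal projection onto $V$, and put $E'=E-\Pi_V$. Then $E'^2\equiv_gE'$ and $\operatorname{tr}E'\equiv_g\tau$, where $\tau=s-\dim V\le2\delta$. Also $\tau\ge0$, because $\operatorname{tr}E'\equiv_g\|E'\|_F^2$.

On the rows indexed by $T_{g'}$, the matrix $E'X^T$ is $\equiv_{g'}$ the constant matrix $X^T-\Pi_VX^T$. By the rank principle, these rows have rank at most $\tau$. Hence $\operatorname{rank}X_{T_{g'}}\le\tau+\dim V=s$.

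**Step 3: conclusion.** As long as some $i\notin F_g$ has $x_i$ outside the span of $X_{T_g}$, replace $g$ by $gw_i$. Each replacement increases $\operatorname{rank}X_{T_g}$. This rank starts at $d-2\delta$ or more, and by Step 2 it never exceeds $s\le d$. So the process stops after at most $2\delta$ replacements.

At that point, all points outside $F_g$ lie in a subspace $\mathcal S$ of dimension at most $s$. By (11) and general position, $\mathcal S$ contains both $\mathcal S_a$ and the subspace of point $l$. Thus $s=d$ and $\mathcal S=\mathcal S_a$. Since no subspace contains another, $l\in C_a$. ∎
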